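\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{How Much Does Batch Normalization Damage\\ Federated Learning on Non-IID Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) of networks with batch normalization (BN) is biased because every client normalizes with its own statistics. Existing analyses of \texttt{FedAvg} leave an error floor of order $\delta^2+1/b$ in the squared gradient norm, where $\delta$ measures the distance between the local and global data distributions and $b$ is the batch size. We prove that for smooth networks the floor is of order $(\delta^2+1/b)^2$, the square of the known bound. The reason is that the first-order gradient deviations of the clients cancel in the aggregation. A network with one BN layer shows that this order is optimal. We then remove the floor with an algorithm, \texttt{FedPreN}, that predicts the global statistics and their gradients. With full gradients and arbitrary heterogeneity, it attains the bound $2L\Delta/R$ of centralized gradient descent, up to a factor arbitrarily close to one. Its $R$ iterations take $R+O(1)$ communication rounds, whereas layer-wise aggregation over $K$ BN layers takes $(3K+1)R$.
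\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remain with the clients \cite{fedavg}. When the local datasets are non-i.i.d., the local models drift apart between aggregations. This drift is well understood, and it disappears as the learning rate decreases \cite{scaffold,koloskova}. Batch normalization (BN) \cite{bn} creates a different problem. A BN layer makes the loss of one sample depend on the other samples in the batch, so the average of the local objectives is no longer the centralized objective. The resulting error persists however small the learning rate is.

Wang, Shi and Chang \cite{wsc} gave the first convergence analysis of this effect. For $N$ clients that each take $T$ full gradient steps, $E$ per iteration, their Theorem~1 states that \texttt{FedAvg} with learning rate $\gamma=N^{1/2}/(4LT^{1/2})$ and $E\le T^{1/4}/N^{3/4}$ satisfies
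\begin{equation}\label{eq:old}
\frac1R\sum_{r=1}^R\|\nabla F(\bar w_{r-1})\|^2\le\frac{24L\Delta+2V^2+2B^2}{(TN)^{1/2}}+6B^2 .
\end{equation}
Here $R=T/E$, $L$ is the smoothness constant, $\Delta$ is the initial gap, $V^2$ measures ordinary gradient dissimilarity, and $B^2$ is the mean squared deviation of a local gradient caused by the use of local statistics. Their algorithm \texttt{FedTAN} removes the floor $6B^2$ at a cost of $3K+1$ communication rounds per iteration, where $K$ is the number of BN layers. This raises two questions. Is $B^2$ the true order of the floor? Must its removal multiply the number of rounds by the depth? We answer both in the negative.

\subsection{Related Works}

Firstly, several works study BN in FL directly. \texttt{FedBN} \cite{fedbn} keeps the BN layers local, \texttt{FixBN} \cite{fixbn} freezes the statistics, and \texttt{FBN} \cite{fbn} normalizes with shared running statistics. The closest analysis after \cite{wsc} is by Quintana et al.\ \cite{bnscaffold}. It allows mini-batches and gives \texttt{FedAvg} a floor $O(B^2+\sigma_0^2/b)$, where $\sigma_0^2/b$ is the gradient variance. Their \texttt{BN-SCAFFOLD} corrects the statistics by control variates, with one round per iteration. One variant has a rate of order $R^{-1/2}$, and the other requires the gradient to depend weakly on the statistics. Their analysis does not treat the gradients w.r.t.\ the statistics as separate variables.

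Secondly, Lian and Liu \cite{lianliu} identified the batch-dependent objective that BN minimizes, and wrote the full-data objective as a multi-level composition. For federated compositional problems, Khanduri et al.\ \cite{feddro} showed that \texttt{FedAvg} can fail to converge, and methods that track the inner functions restore convergence \cite{feddro,fedmsa,gao}. In particular, \texttt{FedMSA} \cite{fedmsa} has an $O(1/R)$ rate with exact gradients, using two rounds per iteration. Its bound improves when the clients are similar, but it is multiplied by constants that depend on the number of levels and on the inner functions.

Finally, we use several known ideas. Floors equal to a squared bias are standard for biased gradient methods \cite{ajalloeian}, and our treatment of local steps follows the usual drift argument \cite{scaffold,koloskova}. That the average of the client drifts can be much smaller than each of them was stressed in \cite{unreasonable}, for models without BN. Our bias estimate is a von Mises expansion \cite{vonmises}. Such expansions give $O(1/b)$ sampling effects for centralized BN \cite{luo} and for conditional stochastic optimization \cite{hu}; we apply one to the choice of the client as well as of the batch. Our predictor is an adjoint-based Newton step with an inexact Jacobian \cite{diehl,trandinh}, and cyclic or lazy updates of derivative matrices appear in \cite{polak,doikov}. What we add there is a global guarantee in which the cost of tracking is only additive.

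\subsection{Contributions}

\begin{enumerate}
\item[(1)] \textbf{A smaller floor for \texttt{FedAvg}:} Under the hypotheses used in \cite{wsc}, Theorem~\ref{thm:main} sharpens \eqref{eq:old}, and it also covers mini-batches. For smooth networks, it replaces the floor of order $\delta^2+1/b$ in \cite{wsc,bnscaffold} by one of order $(\delta^2+1/b)^2$.
\item[(2)] \textbf{A matching lower bound:} Theorem~\ref{thm:lower} gives a BN network on which this order is attained, for every $E$ and every $\gamma\le1/L$. On the same network, the floor in \eqref{eq:old} is too large by a factor of order $\delta^{-2}$.
\item[(3)] \textbf{\texttt{FedPreN}:} Theorem~\ref{thm:alg} shows that, with full gradients, layer-wise aggregation is needed in only a bounded number of iterations. The rate is that of centralized gradient descent, and no heterogeneity assumption is made.
\end{enumerate}

\textbf{Synopsis:} Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the upper and lower bounds for \texttt{FedAvg}. Section~\ref{sec:relation} proves the cancellation behind the upper bound. Section~\ref{sec:alg} presents \texttt{FedPreN}, and Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

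\section{Federated Learning with Batch Normalization}\label{sec:model}

Vector norms are Euclidean, matrix norms are operator norms, and $D$ denotes a Jacobian. Samples $\xi$ (data and label) lie in a fixed compact set, and all distributions are finitely supported. For a function of $\xi$, a subscript $Q$ denotes its mean over $\xi\sim Q$.

\subsection{Batch Normalization}

Consider a network with trainable parameters $w\in\mathbb{R}^d$ and $K$ BN layers. Layer $\ell$ maps its input $Y^\ell$ to $(Y^\ell-\mu^\ell)/\sqrt{v^\ell+\epsilon}$ entrywise, and then applies a trainable scale and shift. We collect the statistics in $s=(\mu^1,v^1,\dots,\mu^K,v^K)\in\mathbb{R}^m$ and first regard $s$ as a free variable. To this end we extend $v\mapsto(v+\epsilon)^{-1/2}$ smoothly from $[0,\infty)$ to $\mathbb{R}$, which affects none of the objectives below. A forward pass gives the loss $\cL(w,s;\xi)$ and the vector
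\[
\phi(w,s;\xi)=\big(Y^1,(Y^1-\mu^1)^2,\dots,Y^K,(Y^K-\mu^K)^2\big).
\]
In convolutional layers these entries are averaged over positions. We take $\cL$ and $\phi$ to be continuously differentiable in $(w,s)$.

Each of the $2K$ blocks of $\phi$ depends only on earlier blocks of $s$. Hence, for a batch with distribution $Q$, the equation $s=\phi_Q(w,s)$ has a unique solution $s_Q(w)$. These are the batch statistics, and the batch cost is
\[
F_Q(w)=\cL_Q(w,s_Q(w)).
\]
To describe the backward pass, let $y=(s,\lambda)\in\mathbb{R}^{2m}$ and define
\[
\psi(w,y;\xi)=\big(\phi,\ \nabla_s\cL+(D_s\phi)^\top\lambda\big),\qquad g(w,y;\xi)=\nabla_w\cL+(D_w\phi)^\top\lambda .
\]

\begin{property}\label{prop:fixed}
Order the $4K$ blocks of $y$ by listing those of $s$ forward and then those of $\lambda$ backward. Then each block of $\psi$ depends only on earlier blocks of $y$. The equation $y=\psi_Q(w,y)$ has a unique solution $y_Q(w)=(s_Q(w),\lambda_Q(w))$, and $\nabla F_Q(w)=g_Q(w,y_Q(w))$.
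\end{property}

\emph{Proof:} The matrix $D_s\phi$ is strictly block lower triangular, so block $k$ of $(D_s\phi)^\top\lambda$ involves only blocks $j>k$ of $\lambda$. This gives the ordering and the unique solution, with $\lambda_Q=(I-D_s\phi_Q)^{-\top}\nabla_s\cL_Q$. The gradient formula follows from the chain rule and $Ds_Q=(I-D_s\phi_Q)^{-1}D_w\phi_Q$. \done

The vectors $s_Q$ and $\lambda_Q$ are the statistical parameters $\mathcal S$ and their gradients $\Delta\mathcal S$ in \cite{wsc}.

\subsection{Federated Learning Algorithm}

Client $i\in[N]$ has data distribution $P_i$ and weight $p_i>0$, with $\sum_ip_i=1$. The goal is to minimize the centralized cost $F=F_P$, where $P=\sum_ip_iP_i$. A batch $Q_i$ of client $i$ is the empirical distribution of $b$ independent samples from $P_i$. We write $b=\infty$ for the full-gradient case $Q_i=P_i$.

In iteration $r$ of \texttt{FedAvg}, every client starts from $w_i^{r,0}=\bar w_{r-1}$, and
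\[
w_i^{r,t+1}=w_i^{r,t}-\gamma\nabla F_{Q_i^{r,t}}(w_i^{r,t})\quad(0\le t<E),\qquad \bar w_r=\sum_ip_iw_i^{r,E},
\]
where all batches are independent. The mean local costs and their average are
\[
f_i=\E F_{Q_i},\qquad f=\sum_ip_if_i .
\]
In general $f\ne F$.

\section{How Much Does BN Damage FL?}\label{sec:main}

\subsection{Aggregated Gradient Deviation under BN}

Let $\cW$ be a set that contains all the global models $\bar w_r$. The quantity that determines the floor is
\[
\beta=\sup_{w\in\cW}\|\nabla f(w)-\nabla F(w)\| .
\]
For comparison, \cite{wsc} takes $b=\infty$ and assumes, at the global models,
\[
\|g_{P_i}(w,y_{P_i})-g_{P_i}(w,y_P)\|\le B_i,\qquad \|g_{P_i}(w,y_P)-\nabla F(w)\|\le V_i .
\]
In \eqref{eq:old}, $B^2=\sum_ip_iB_i^2$ and $V^2=\sum_ip_iV_i^2$. Take $\cW$ to be the set of global models. Since $\sum_ip_ig_{P_i}(w,y_P)=\nabla F(w)$, these bounds imply
\begin{equation}\label{eq:compare}
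\beta\le B,\qquad \sum_ip_i\|\nabla f_i-\nabla f\|^2\le\sum_ip_i\|\nabla f_i-\nabla F\|^2\le2B^2+2V^2 .
\end{equation}
The inequality $\beta\le B$ ignores all cancellation between clients, and we will see that it loses an order of magnitude.

\subsection{Convergence Analysis of \texttt{FedAvg} with BN}

\begin{assumption}\label{as:smooth}
The gradients of $F$ and of every $f_i$ are $L$-Lipschitz, and $\Delta=F(\bar w_0)-\inf F<\infty$.
\end{assumption}

\begin{assumption}\label{as:var}
On $\cW$ we have $\sum_ip_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$. At every point $w$ that client $i$ can visit, $\E\|\nabla F_{Q_i}(w)-\nabla f_i(w)\|^2\le\sigma^2$.
\end{assumption}

The proof of \eqref{eq:old} also uses the smoothness of both $F$ and $f_i$. By \eqref{eq:compare}, its setting satisfies Assumption~\ref{as:var} with $\sigma=0$ and $\zeta^2=2B^2+2V^2$. The next assumption is additional, and it is used only to estimate $\beta$. Write $\chi=(\psi,g)$.

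\begin{assumption}\label{as:net}
There are $A\ge1$ and an open convex set $\mathcal Y$, containing $y_Q(w)$ for all $Q$ and all $w\in\cW$, with the following property. For all $w\in\cW$ and all $\xi$, the map $\chi(w,\cdot\,;\xi)$ is $C^2$ on $\mathcal Y$, with $\|D_y\chi\|\le A$ and $\|D_y^2\chi\|\le A$.
\end{assumption}

Assumption~\ref{as:net} holds whenever $\cW$ is bounded and the layers and the loss are $C^3$, as with GELU, SiLU or tanh activations and the cross-entropy loss. Indeed, induction over the blocks bounds $y_Q(w)$ uniformly in $Q$, so $\mathcal Y$ can be a ball. The constant $A$ then depends neither on $N$ nor on how the data are divided.

\begin{definition}\label{def:het}
Let $\omega(w;\xi)$ be the vector of all entries of $\psi$ and $D_y\chi$ at $(w,y_P(w);\xi)$. The heterogeneity $\delta$ and the local variance $\nu^2$ are defined by
\[
\delta^2=\sup_{w\in\cW}\sum_ip_i\|\omega_{P_i}-\omega_P\|^2,\qquad \nu^2=\sup_{w\in\cW}\sum_ip_i\,\E_{\xi\sim P_i}\|\omega-\omega_{P_i}\|^2 .
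\]
\end{definition}

Thus $\delta$ compares the means of one fixed feature vector under the local and global distributions. If $\|\omega\|\le\Omega$, then $\nu\le\Omega$, and Pinsker's inequality gives
\begin{equation}\label{eq:tv}
\delta^2\le4\Omega^2\sum_ip_i\,\mathrm{TV}(P_i,P)^2\le2\Omega^2\sum_ip_i\,\mathrm{KL}(P_i\|P).
\end{equation}
The last sum is the mutual information between a sample and the client that holds it. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and \ref{as:var} hold. For any $R,E\ge1$ and $\gamma>0$ with $\theta=\gamma EL\le1/4$, and with $T=RE$,
\begin{equation}\label{eq:main}
\frac1R\sum_{r=1}^R\E\|\nabla F(\bar w_{r-1})\|^2\le\frac{2\Delta}{\gamma T}+2\gamma L\sigma^2\sum_ip_i^2+(1+16\theta^2)\Big(\underbrace{2\theta\big(\zeta+\sigma/\sqrt E\big)}_{\text{(a) local steps}}+\underbrace{\beta}_{\text{(b) BN}}\Big)^2 .
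\end{equation}
If Assumption~\ref{as:net} also holds, then
\begin{equation}\label{eq:beta}
\beta\le H\Big(\delta^2+\frac{\nu^2}{b}\Big),\qquad\text{where } H=3A^2\kappa^3,\quad \kappa=\sum_{k=0}^{4K-1}A^k .
\end{equation}
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:main} for \eqref{eq:main} and Section~\ref{sec:relation} for \eqref{eq:beta}.

Theorem~\ref{thm:main} has the following consequences.
\begin{itemize}
\item Firstly, it contains \eqref{eq:old}. The parameters of \cite{wsc} give $\theta\le(TN)^{-1/4}/4$, so the last term of \eqref{eq:main} is at most $4\beta^2+\zeta^2(TN)^{-1/2}$. By \eqref{eq:compare}, the whole bound is at most
\[
\frac{8L\Delta+2V^2+2B^2}{(TN)^{1/2}}+4\beta^2,\qquad \beta\le B .
\]
Assumption~\ref{as:net} is not needed for this.
\item Secondly, if $\gamma E\to0$ and $\gamma T\to\infty$, the bound tends to
\[
\beta^2\le H^2\big(\delta^2+\nu^2/b\big)^2 .
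\]
The floor is therefore of fourth order in $\delta$ and of second order in $1/b$. By \eqref{eq:tv}, it is at most quadratic in the mutual information when $b=\infty$.
\item Thirdly, the gradient variance $\sigma^2$ does not contribute to the floor. With $p_i=1/N$ and the parameters of \cite{wsc}, the bound is $4\beta^2+O((TN)^{-1/2})$, so the linear speedup holds with mini-batches.
\end{itemize}

\subsection{A Matching Lower Bound}

Consider a network with one BN layer, scale $w_1$, shift $w_2$, and identity feature layers. A sample is $x\in\{-1,1\}$, its label is also $x$, and
\begin{equation}\label{eq:example}
\cL(w,s;x)=\frac12\Big(w_1\frac{x-\mu}{\sqrt{v+\epsilon}}+w_2-x\Big)^2,\qquad 0<\epsilon\le1 .
\end{equation}
There are two clients of equal weight, on which $x$ has mean $\alpha$ and $-\alpha$. We use the standard initialization $\bar w_0=(1,0)$.

\begin{theorem}\label{thm:lower}
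Let $0\le\alpha\le1/2$ and $4\le b\le\infty$. For every $E\ge1$ and $0<\gamma\le1$, this problem satisfies Assumptions~\ref{as:smooth}--\ref{as:net} with $L=1$, $\delta\le\Omega\alpha$ and $\nu\le\Omega$, where $\Omega,A,\zeta,\sigma$ depend only on $\epsilon$. Moreover,
\begin{equation}\label{eq:lower}
\liminf_{r\to\infty}\E\|\nabla F(\bar w_r)\|^2\ge\frac1{48^2}\Big(\alpha^2+\frac1b\Big)^2 .
\end{equation}
When $b=\infty$, any valid constants $B_i$ satisfy $B_i\ge\alpha/2$.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:lower}.

Hence the dependence on both $\delta$ and $b$ in \eqref{eq:beta} is optimal. With full gradients, the true floor of this problem is $\Theta(\alpha^4)$, whereas the floor in \eqref{eq:old} is at least $3\alpha^2/2$.

\section{Relation between Local and Global Statistics and Gradients}\label{sec:relation}

We work under Assumption~\ref{as:net}, fix $w\in\cW$ and omit it from the notation. Put $t_Q=\|\omega_Q-\omega_P\|$. By Definition~\ref{def:het} and $\psi_P(y_P)=y_P$,
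\begin{equation}\label{eq:tq}
\|\psi_Q(y_P)-y_P\|\le t_Q,\qquad \|D\chi_Q(y_P)-D\chi_P(y_P)\|\le t_Q .
\end{equation}

\subsection{Relation for a Single Batch}

\begin{property}\label{prop:first}
For every $Q$, $\|y_Q-y_P\|\le\kappa t_Q$. Also $\|(I-D\psi_P(y_P))^{-1}\|\le\kappa$.
\end{property}

\emph{Proof:} Let $U$ be any average of Jacobians $D_y\psi$ at points of $\mathcal Y$. Then $\|U\|\le A$, and $U^{4K}=0$ by Property~\ref{prop:fixed}. So $\|(I-U)^{-1}\|\le\kappa$, which gives the second claim. Now take $U=\int_0^1D\psi_Q(y_P+t(y_Q-y_P))\,dt$. Then
\[
y_Q-y_P=\psi_Q(y_Q)-y_P=U(y_Q-y_P)+\psi_Q(y_P)-y_P ,
\]
and the first claim follows from \eqref{eq:tq}. \done

In particular, the deviation $\|g_{P_i}(y_{P_i})-g_{P_i}(y_P)\|$ of one client is at most $A\kappa t_{P_i}$. Theorem~\ref{thm:lower} shows that this first-order behavior does occur.

\subsection{Relation after Aggregation}

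\begin{property}\label{prop:second}
Let $Q$ be a random distribution that takes finitely many values and satisfies $\E Q=P$. Then $\|\E\nabla F_Q-\nabla F\|\le H\,\E t_Q^2$.
\end{property}

\emph{Proof:} Put $u=y_Q-y_P$ and define the remainder $e=(e_\psi,e_g)$ by
\begin{equation}\label{eq:expand}
\chi_Q(y_Q)=\chi_Q(y_P)+D\chi_P(y_P)u+e .
\end{equation}
Taylor's theorem for $\chi_Q$, \eqref{eq:tq} and Property~\ref{prop:first} give
\[
\|e\|\le t_Q\|u\|+\tfrac A2\|u\|^2\le\tfrac32A\kappa^2t_Q^2 .
\]
The left side of \eqref{eq:expand} equals $(y_Q,\nabla F_Q)$. The term $\chi_Q(y_P)$ is linear in $Q$, so its expectation is $\chi_P(y_P)=(y_P,\nabla F)$. The matrix $D\chi_P(y_P)$ is not random. Taking expectations therefore yields
\[
\E u=D\psi_P(y_P)\,\E u+\E e_\psi,\qquad \E\nabla F_Q-\nabla F=Dg_P(y_P)\,\E u+\E e_g .
\]
The first identity gives $\|\E u\|\le\kappa\E\|e\|$. The second then gives
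\[
\|\E\nabla F_Q-\nabla F\|\le(1+A\kappa)\E\|e\|\le3A^2\kappa^3\,\E t_Q^2 .
\]
\done

\emph{Proof of \eqref{eq:beta}:} Choose client $i$ with probability $p_i$ and let $Q=Q_i$. Then $\E Q=P$ and $\E\nabla F_Q=\nabla f$. Since the samples in a batch are independent,
\[
\E t_Q^2=\sum_ip_i\Big(\|\omega_{P_i}-\omega_P\|^2+\frac1b\,\E_{\xi\sim P_i}\|\omega-\omega_{P_i}\|^2\Big)\le\delta^2+\frac{\nu^2}b .
\]
Now apply Property~\ref{prop:second}. \done

\subsection{Necessity of Additional Smoothness}

Lipschitz gradients alone do not give this cancellation. In the network of \eqref{eq:example}, let $x$ take the values $-1,0,1$ with probabilities $\frac14\mp\frac\alpha2,\ \frac12,\ \frac14\pm\frac\alpha2$ on the two clients, and let $b=\infty$. Let the loss be $\frac12\max\{\text{output},0\}^2$ for label $0$, and zero for the other labels. For $Q\in\{P_1,P_2,P\}$ with mean $\mu$ and variance $v$,
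\[
F_Q(w)=\tfrac14\max\big\{w_2-w_1\mu/\sqrt{v+\epsilon},\,0\big\}^2 ,
\]
which has a Lipschitz gradient. At $w=(1,0)$ we have $\nabla F=0$, while
\[
\partial_{w_2}f=\frac{\alpha}{4\sqrt{1/2-\alpha^2+\epsilon}}\ge\frac\alpha5 .
\]
So $\beta$ is of first order in $\mathrm{TV}(P_i,P)=\alpha/2$.

\section{Proposed \texttt{FedPreN}}\label{sec:alg}

\subsection{Overall Procedure}

By Theorem~\ref{thm:lower}, the floor cannot be removed by tuning \texttt{FedAvg}. In this section we take $b=\infty$, as in the analysis of \cite{wsc}, and change the algorithm.

The layer-wise aggregation of \texttt{FedTAN} \cite{wsc} computes $y_P(w)$ exactly in $3K$ rounds. It solves $y=\sum_ip_i\psi_{P_i}(w,y)$ block by block. The two blocks of $\lambda$ in one layer share a round, because the term that couples them is proportional to $\E_P[Y^\ell-\mu^\ell]=0$.

\texttt{FedPreN} (\underline{fed}erated learning with \underline{pre}dicted \underline{n}ormalization) calls this procedure only at the start and when the model has recently moved far. In all other iterations, the server predicts $y_P(w)$ from an approximate Jacobian, of which it refreshes one row per iteration. Algorithm~\ref{alg:main} gives the details.

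\subsection{Prediction of Statistics and Their Gradients}

For $z=(w,s)$, define
\[
c(z)=\phi_P(z)-s,\qquad J(z)=Dc(z)=[\,C(z),\,-M(z)\,],
\]
where $C=D_w\phi_P$ and $M=I-D_s\phi_P$. Also let
\[
\Lambda=M^{-\top}\nabla_s\cL_P,\qquad \Gamma=\nabla_w\cL_P+C^\top\Lambda .
\]
At $z=(w,s_P(w))$, Property~\ref{prop:fixed} gives $\Lambda(z)=\lambda_P(w)$ and $\Gamma(z)=\nabla F(w)$.

Suppose the server broadcasts $z_r=(w_r,s_r)$ and $\lambda_r$. In one round it obtains $c(z_r)$, one row of $J(z_r)$, and
\begin{equation}\label{eq:reply}
(a_r^w,a_r^s)=\nabla\cL_P(z_r)+J(z_r)^\top\lambda_r .
\end{equation}
Let $\hat J_r=[\hat C_r,-\hat M_r]$ hold the most recent copy of each row. The matrix $\hat M_r$ is unit lower triangular and hence invertible. The server computes
\begin{equation}\label{eq:update}
\begin{aligned}
\hat\lambda_{r+1}&=\lambda_r+\hat M_r^{-\top}a_r^s, &\qquad \hat g_r&=a_r^w+\hat C_r^\top(\hat\lambda_{r+1}-\lambda_r),\\
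w_{r+1}&=w_r-\hat g_r/L, &\qquad \hat s_{r+1}&=s_r+\hat M_r^{-1}\big(c(z_r)+\hat C_r(w_{r+1}-w_r)\big).
\end{aligned}
\end{equation}

\begin{algorithm}[t]
\caption{\texttt{FedPreN} with threshold $\rho>0$}\label{alg:main}
\begin{algorithmic}[1]
\State Server sets $w_0=\bar w_0$ and $\hat J=[0,-I]$.
\For{$r=0,1,\dots,R-1$}
\If{$r\ge m$ and $\sum_{k=r-m}^{r-1}\|w_{k+1}-w_k\|\le\rho$}
\State Set $(s_r,\lambda_r)=(\hat s_r,\hat\lambda_r)$. \Comment{\emph{predicted} iteration}
\Else
\State Compute $(s_r,\lambda_r)=y_P(w_r)$ in $3K$ rounds. \Comment{\emph{synchronized} iteration}
\EndIf
\State Server broadcasts $z_r=(w_r,s_r)$ and $\lambda_r$. Let $j=1+(r\bmod m)$.
\State Client $i$ returns $\phi_{P_i}$, $\nabla_z(\cL_{P_i}+\lambda_r^\top\phi_{P_i})$ and row $j$ of $D_z\phi_{P_i}$, all at $z_r$.
\State Server averages the replies with weights $p_i$ and replaces row $j$ of $\hat J$ by that of $J(z_r)$.
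\State Server applies \eqref{eq:reply} and \eqref{eq:update} with $\hat J_r=\hat J$.
\EndFor
\end{algorithmic}
\end{algorithm}

In a predicted iteration, a client performs one forward pass and two backward passes. It downloads $d+2m$ numbers and uploads $2d+3m$.

\subsection{Convergence Analysis of \texttt{FedPreN}}

Assumptions~\ref{as:var} and \ref{as:net} are replaced by the following one, in which we reuse the letter $A$. Let $\cW_0=\{w:F(w)\le F(w_0)\}$.

\begin{assumption}\label{as:alg}
There are $A\ge1$ and a convex set $\mathcal Z\supseteq\{(w,s):w\in\cW_0,\ \|s-s_P(w)\|\le1\}$ with the following properties. On $\mathcal Z$, we have $\|J\|\le A$ and $\|M^{-1}\|\le A$, and $J$, $\Lambda$, $\Gamma$ are $A$-Lipschitz. On $\cW_0$, the map $s_P$ is $A$-Lipschitz.
\end{assumption}

This holds for every $C^2$ network with bounded $\cW_0$, for instance with a nonnegative loss and weight decay. Indeed, all the maps involved are then $C^1$, and $\mathcal Z$ can be a closed ball. We do not assume that the iterates stay in $\cW_0$; this is part of the proof.

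\begin{theorem}\label{thm:alg}
Suppose that $\nabla F$ is $L$-Lipschitz, $\Delta<\infty$, and Assumption~\ref{as:alg} holds. Fix $0<\tau\le1/2$ and set
\[
\rho=\frac{\tau\min\{1,L\}}{256A^6\sqrt m},\qquad R_0=m+\frac{6m^2\Delta}{L\rho^2}.
\]
Then for every $R\ge1$ and every division of the data among the clients, Algorithm~\ref{alg:main} satisfies
\[
\frac1R\sum_{r=0}^{R-1}\|\nabla F(w_r)\|^2\le\frac{2L\Delta}{(1-\tau^2)R},
\]
and it uses at most $R+3K\min\{R,R_0\}$ communication rounds.
\end{theorem}

\emph{Proof:} See Appendix~\ref{app:alg}.

The number $R_0$ does not depend on $R$. An average squared gradient norm of $\varepsilon$ is therefore reached within
\begin{equation}\label{eq:rounds}
\Big\lceil\frac{2L\Delta}{(1-\tau^2)\varepsilon}\Big\rceil+3KR_0
\end{equation}
rounds. The leading term involves only the constants $L$ and $\Delta$ of the centralized problem. Its order $L\Delta/\varepsilon$ is the number of gradient evaluations that even a centralized method needs in the worst case, for $L$-smooth functions in high dimension \cite{carmon}.

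For comparison, the bound of \cite{wsc} for \texttt{FedTAN} decays no faster than $R^{-2/3}$, because it requires $R\ge(TN)^{3/4}$. With $E=1$ and $\gamma=1/L$, \texttt{FedTAN} is exact gradient descent, and the standard bound gives $(3K+1)\lceil2L\Delta/\varepsilon\rceil$ rounds. For ResNet-20 the factor $3K+1$ is $58$. Theorem~\ref{thm:alg} removes this factor from the leading term, and \texttt{FedPreN} never uses more rounds per iteration than \texttt{FedTAN}.

\begin{remark}
Our bound on $R_0$ is large, of order $m^3A^{12}$ for fixed $L,\Delta,\tau$, so \eqref{eq:rounds} guarantees a gain only at high accuracy. The server must also store an $m\times(d+m)$ matrix. For nearly identical clients, methods that exploit local steps, such as \cite{fedmsa}, can have a smaller leading term.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the order of the error that BN causes in \texttt{FedAvg} on smooth networks. Each client has a first-order gradient deviation, but the aggregated deviation is of second order. The worst-case floor is consequently of order $(\delta^2+1/b)^2$ (Theorems~\ref{thm:main} and \ref{thm:lower}). With full gradients, the floor can be removed at the rate of centralized gradient descent, using a bounded number of extra rounds (Theorem~\ref{thm:alg}). These results are theoretical, and like \eqref{eq:old} they do not cover ReLU networks. We have not determined the best dependence of $H$ and $R_0$ on the architecture, nor extended Theorem~\ref{thm:alg} to mini-batches.

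\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Convergence Rate}

Fix an iteration $r$, condition on $w=\bar w_{r-1}$, and drop the index $r$ from the local models. Let $n_i^t=\nabla F_{Q_i^t}(w_i^t)-\nabla f_i(w_i^t)$, and set
\[
u=\frac1E\sum_{t=0}^{E-1}\sum_ip_i\nabla f_i(w_i^t),\qquad n=\frac1E\sum_{t=0}^{E-1}\sum_ip_in_i^t .
\]
Then $\bar w_r=w-\gamma E(u+n)$. The $n_i^t$ are martingale differences in $t$ and are independent across clients. Hence $\E n=0$ and $\E\|n\|^2\le\sigma^2\sum_ip_i^2/E$. Write $x=(\E\|u\|^2)^{1/2}$ and $\tilde\zeta=\zeta+\sigma/\sqrt E$. We use the following lemma, which is proved in the next subsection.

\begin{lemma}\label{lem:drift}
If $\theta\le1/4$, then $(\E\|u-\nabla f(w)\|^2)^{1/2}\le2\theta(x+\tilde\zeta)$.
\end{lemma}

By the smoothness of $F$ and $\|u+n\|^2\le2\|u\|^2+2\|n\|^2$,
\begin{align}
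\frac{2}{\gamma E}\big(\E F(\bar w_r)-F(w)\big)&\le-2\E\langle\nabla F(w),u\rangle+2\theta x^2+2\theta\E\|n\|^2\notag\\
&\le-\|\nabla F(w)\|^2-(1-2\theta)x^2+\E\|u-\nabla F(w)\|^2+2\gamma L\sigma^2\sum_ip_i^2 .\label{eq:descent}
\end{align}
Lemma~\ref{lem:drift}, the definition of $\beta$ and Young's inequality give
\[
\E\|u-\nabla F(w)\|^2\le(\beta+2\theta\tilde\zeta+2\theta x)^2\le(1+16\theta^2)(\beta+2\theta\tilde\zeta)^2+\big(4\theta^2+\tfrac14\big)x^2 .
\]
Since $4\theta^2+\frac14\le\frac12\le1-2\theta$, the terms in $x^2$ in \eqref{eq:descent} have a nonpositive sum. Taking total expectations and averaging over $r=1,\dots,R$ proves \eqref{eq:main}. \done

\subsection{Proof of Lemma~\ref{lem:drift}}

For random vectors $a_1,\dots,a_N$, write $\|a_i\|_*=(\sum_ip_i\E\|a_i\|^2)^{1/2}$. Let $X=L\max_{0\le t<E}\|w_i^t-w\|_*$. By Assumption~\ref{as:smooth}, $\|\nabla f_i(w_i^t)-\nabla f_i(w)\|_*\le X$ for $t<E$. Jensen's inequality then gives
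\[
(\E\|u-\nabla f(w)\|^2)^{1/2}\le X .
\]
It follows that $\|\nabla f(w)\|\le x+X$, and so $\|\nabla f_i(w)\|_*\le x+X+\zeta$. For $t<E$,
\[
w_i^t-w=-\gamma\Big(t\nabla f_i(w)+\sum_{k<t}\big(\nabla f_i(w_i^k)-\nabla f_i(w)\big)+\sum_{k<t}n_i^k\Big).
\]
The three terms in parentheses have $\|\cdot\|_*$-norm at most $E(x+X+\zeta)$, $EX$ and $\sqrt E\sigma$. Therefore $X\le\theta(x+2X+\tilde\zeta)$. Since $2\theta\le1/2$, we obtain $X\le2\theta(x+\tilde\zeta)$. \done

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\underline{\textbf{Assumptions}}: A batch with mean $\mu$ has variance $v=1-\mu^2$. With $h=v/(v+\epsilon)$ and $a=\sqrt{v+\epsilon}$, averaging \eqref{eq:example} gives
\[
F_Q(w)=\tfrac h2(w_1-a)^2+\tfrac12(w_2-\mu)^2 .
\]
Since $0\le h<1$, Assumption~\ref{as:smooth} holds with $L=1$. For $\gamma\le1$, a local step replaces $w_1$ by a convex combination of $w_1$ and $a$, and $w_2$ by one of $w_2$ and $\mu$. All local and global models therefore stay in $\cW=[0,\sqrt2]\times[-1,1]$. On this set $\|\nabla F_Q\|^2\le6$, so we can take $\zeta^2=\sigma^2=6$.

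The network is smooth and $\cW$ is bounded. So Assumption~\ref{as:net} and $\|\omega\|\le\Omega$ hold with constants that depend only on $\epsilon$. Since $\mathrm{TV}(P_i,P)=\alpha/2$, \eqref{eq:tv} gives $\delta\le\Omega\alpha$.

\underline{\textbf{Limit of the scale parameter}}: The law of $v$ is the same on both clients, and each batch is independent of the current model. On both clients, every local step therefore maps $\E w_1$ to $(1-\gamma\E h)\E w_1+\gamma\E[ha]$. Aggregation preserves this common mean. As $0<\gamma\E h<1$, the mean converges to $a_\infty=\E[ha]/\E h$.

The global distribution has mean zero. Hence $\partial_{w_1}F=(w_1-a_*)/(1+\epsilon)$, where $a_*=\sqrt{1+\epsilon}$. We have
\[
a_*-a=\frac{\mu^2}{a_*+a}\ge\frac{\mu^2}{2a_*},\qquad \frac v{1+\epsilon}\le h\le\frac1{1+\epsilon},
\]
so $a_*-a_\infty\ge\E[v\mu^2]/(2a_*)$. By Jensen's inequality and $2(1+\epsilon)^{3/2}\le6$,
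\begin{equation}\label{eq:limit}
\liminf_{r\to\infty}\E\|\nabla F(\bar w_r)\|^2\ge\big(\E[v\mu^2]/6\big)^2 .
\end{equation}

\underline{\textbf{The moment $\E[v\mu^2]$}}: For $b=\infty$ it equals $\alpha^2(1-\alpha^2)\ge3\alpha^2/4$. For a batch $x_1,\dots,x_b$,
\[
v=\frac2{b^2}\sum_{j\ne k}\mathbf 1\{x_j\ne x_k\}.
\]
The event $x_j\ne x_k$ has probability $(1-\alpha^2)/2$. On it, $b\mu$ is the sum of the other $b-2$ samples, which are independent of the event. Therefore
\[
\E[v\mu^2]=\frac{b-1}b(1-\alpha^2)\,\frac{(b-2)(1-\alpha^2)+(b-2)^2\alpha^2}{b^2}\ge\frac9{16}\Big(\frac3{8b}+\frac{\alpha^2}4\Big).
\]
In both cases $\E[v\mu^2]\ge(\alpha^2+1/b)/8$, and \eqref{eq:limit} gives \eqref{eq:lower}.

\underline{\textbf{The constants $B_i$}}: Let $b=\infty$ and $\mu_i=\pm\alpha$. Here $\phi$ does not depend on $w$. The second coordinate of $g_{P_i}(w,y_{P_i})$ is $w_2-\mu_i$, and that of $g_{P_i}(w,y_P)$ is $w_1\mu_i/a_*+w_2-\mu_i$. The scale $w_1$ stays between $1$ and $\sqrt{1-\alpha^2+\epsilon}$, so $w_1\ge\sqrt3/2$. At every global model the two coordinates thus differ by $w_1\alpha/a_*\ge\alpha/2$. \done

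\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\subsection{Proof of Convergence Rate and Number of Rounds}

Let $h_r=\|w_{r+1}-w_r\|=\|\hat g_r\|/L$. The proof rests on the following lemma, which is proved in the next subsection.

\begin{lemma}\label{lem:track}
If $w_0,\dots,w_n\in\cW_0$, then $\sum_{r=0}^n\|\hat g_r-\nabla F(w_r)\|^2\le(\tau/2)^2\sum_{r=0}^n\|\hat g_r\|^2$.
\end{lemma}

Suppose $w_0,\dots,w_n\in\cW_0$, and put $S_n=\sum_{r=0}^n\|\nabla F(w_r)\|^2$. Lemma~\ref{lem:track} and the triangle inequality give
\begin{equation}\label{eq:relative}
\sum_{r=0}^n\|\hat g_r-\nabla F(w_r)\|^2\le\Big(\frac{\tau/2}{1-\tau/2}\Big)^2S_n\le\tau^2S_n .
\end{equation}
By the smoothness of $F$,
\[
F(w_{r+1})\le F(w_r)-\frac1{2L}\|\nabla F(w_r)\|^2+\frac1{2L}\|\hat g_r-\nabla F(w_r)\|^2 .
\]
Summing yields $F(w_{n+1})\le F(w_0)-(1-\tau^2)S_n/(2L)$. Hence $w_{n+1}\in\cW_0$ and $S_n\le2L\Delta/(1-\tau^2)$. By induction this holds for every $n$, which proves the rate.

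By \eqref{eq:relative} and $\tau\le1/2$, we also have
\[
\sum_rh_r^2\le\frac{(1+\tau)^2}{L^2}\cdot\frac{2L\Delta}{1-\tau^2}\le\frac{6\Delta}L .
\]
If an iteration $r\ge m$ is synchronized, the Cauchy--Schwarz inequality gives $\sum_{k=r-m}^{r-1}h_k^2>\rho^2/m$. Each $k$ belongs to at most $m$ such windows, so there are at most $6m^2\Delta/(L\rho^2)$ such iterations. Including the first $m$, at most $R_0$ iterations are synchronized. Each of them costs $3K$ extra rounds. \done

\subsection{Proof of Lemma~\ref{lem:track}}

Define
\[
e_r=\|s_r-s_P(w_r)\|,\qquad l_r=\|\lambda_r-\Lambda(z_r)\|,\qquad q=4A^2\sqrt m\,\rho=\frac{\tau\min\{1,L\}}{64A^4}.
\]
Note that $\rho\le1$ and $q\le1/(12A^2)$. In a synchronized iteration, $e_r=l_r=0$ and $a_r^s=0$, so $\hat g_r=\nabla F(w_r)$. This includes $r=0$. We write $\|e\|_2$ and $\|l\|_2$ for the Euclidean norms of these sequences over $0\le r\le n$, and $\|h\|_2$ for that over $0\le r<n$.

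\underline{\textbf{Jacobian}}: Let $r\le n$. Suppose that $e_k\le\rho$ for all $k\le r$, so that $z_0,\dots,z_r\in\mathcal Z$, and that iteration $r$ or $r+1$ is predicted. Then every row of $\hat J_r$ is a row of some $J(z_k)$ with $r-m<k\le r$, and the test in Algorithm~\ref{alg:main} gives $\|w_k-w_r\|\le\rho$. Hence
\[
\|z_k-z_r\|\le(1+A)\rho+e_k+e_r\le4A\rho ,
\]
and each row of $\hat J_r-J(z_r)$ has norm at most $4A^2\rho$. Using also $Aq\le1/2$, we get
\begin{equation}\label{eq:jac}
\|\hat J_r-J(z_r)\|\le q,\qquad \|\hat M_r^{-1}\|\le2A .
\end{equation}

\underline{\textbf{Statistics}}: We show by induction on $r<n$ that
\begin{equation}\label{eq:erec}
e_{r+1}\le\tfrac13e_r+8A^2qh_r\qquad\text{and}\qquad e_{r+1}\le\rho .
\end{equation}
Only a predicted iteration $r+1$ needs an argument. In that case $h_r\le\rho$ and \eqref{eq:jac} holds. The point $z'=(w_{r+1},s_P(w_{r+1}))$ lies in $\mathcal Z$, and
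\[
c(z')=0,\qquad \|z'-z_r\|\le2Ah_r+e_r\le3A\rho .
\]
Since $J$ is $A$-Lipschitz on the convex set $\mathcal Z$,
\[
\|c(z_r)+\hat J_r(z'-z_r)\|\le\Big(q+\frac A2\|z'-z_r\|\Big)\|z'-z_r\|\le2q(2Ah_r+e_r).
\]
By \eqref{eq:update}, $c(z_r)+\hat J_r(z_{r+1}-z_r)=0$. The vector on the left above therefore equals $\hat M_r(s_{r+1}-s_P(w_{r+1}))$. So $e_{r+1}\le4Aq(2Ah_r+e_r)$, which gives the first inequality in \eqref{eq:erec}. The second follows from $8A^2q\le2/3$.

Thus \eqref{eq:jac} holds whenever $r\le n$ and $r$ or $r+1$ is predicted. Taking norms in \eqref{eq:erec} gives
\begin{equation}\label{eq:enorm}
\|e\|_2\le12A^2q\|h\|_2\le\|h\|_2 .
\end{equation}

\underline{\textbf{Gradients w.r.t.\ statistics}}: By \eqref{eq:reply}, $a_r^s=M(z_r)^\top(\Lambda(z_r)-\lambda_r)$. Hence
\[
\hat\lambda_{r+1}-\Lambda(z_r)=\hat M_r^{-\top}\big(\hat M_r-M(z_r)\big)^\top\big(\lambda_r-\Lambda(z_r)\big).
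\]
If $r$ or $r+1$ is predicted, \eqref{eq:jac} gives
\begin{equation}\label{eq:lam}
\|\hat\lambda_{r+1}-\Lambda(z_r)\|\le2Aq\,l_r\le l_r/6 .
\end{equation}
Now $\Lambda$ is $A$-Lipschitz and $\|z_{r+1}-z_r\|\le2Ah_r+e_r+e_{r+1}$. For every $r<n$ we therefore have
\[
l_{r+1}\le l_r/6+A(2Ah_r+e_r+e_{r+1}),
\]
the synchronized case being trivial. With \eqref{eq:enorm}, this yields
\begin{equation}\label{eq:lnorm}
\|l\|_2\le\tfrac65A(2A+2)\|h\|_2\le5A^2\|h\|_2 .
\end{equation}

\underline{\textbf{Model gradient}}: By \eqref{eq:reply}, $\Gamma(z_r)=a_r^w+C(z_r)^\top(\Lambda(z_r)-\lambda_r)$. Thus
\[
\hat g_r-\Gamma(z_r)=\big(\hat C_r-C(z_r)\big)^\top(\hat\lambda_{r+1}-\lambda_r)+C(z_r)^\top\big(\hat\lambda_{r+1}-\Lambda(z_r)\big).
\]
In a predicted iteration, \eqref{eq:jac} and \eqref{eq:lam} bound the norm of this vector by $\frac76ql_r+2A^2ql_r\le4A^2ql_r$. Also $\|\Gamma(z_r)-\nabla F(w_r)\|\le Ae_r$. So in every iteration $r\le n$,
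\[
\|\hat g_r-\nabla F(w_r)\|\le4A^2ql_r+Ae_r .
\]
Finally, \eqref{eq:enorm} and \eqref{eq:lnorm} give
\[
\Big(\sum_{r=0}^n\|\hat g_r-\nabla F(w_r)\|^2\Big)^{1/2}\le(20A^4+12A^3)q\|h\|_2\le32A^4q\|h\|_2\le\frac{\tau L}2\|h\|_2 .
\]
Since $Lh_r=\|\hat g_r\|$, the lemma follows. \done

\end{document}
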